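# Switchboard: Spectral Limits of Predicate Invention for STRIPS Models of Robot Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicate invention lets a robot choose the vocabulary in which it models its skills, and a good choice can shrink a symbolic model exponentially. The known sample bound for SkillWrapper is exponential in the number of predicates, so one may hope that a better predicate generator would remove this cost. We show that in general it cannot. Our bounds allow any number of predicates, each an arbitrary classifier of the current state, and they count ground STRIPS operators. They follow from a sharp entropy inequality: along a random walk with spectral gap $\gamma$, the predicates added and deleted in one step reveal at least a $\gamma/2$ fraction of the entropy of the abstract state. On an explicit domain with $n$ lamps and polynomially many buttons, every correct and complete model therefore has $2^{\Omega(n)}$ operators. For operators of the kind that effect clustering produces, the obvious vocabulary is optimal to within a factor $\sqrt2$ in the geometric mean number of operator pairs per button. Whatever predicates it invents, SkillWrapper needs $2^{\Omega(n)}$ executions on this domain to predict both success and effects with small constant error.

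## 1 Introduction

A robot that plans with black-box skills needs a model of when each skill succeeds and what it changes. The size of that model depends heavily on its predicates. Consider $n$ lamps, each with its own switch, and a master switch that toggles all of them. With the predicates "*lamp $i$ is lit*", the master switch needs $2^n$ STRIPS operators. With the predicates "*lamp 1 is lit*" and "*lamps $i$ and $i+1$ agree*", every switch changes at most two predicates, and four operators per switch suffice. An exponential lower bound for one vocabulary thus says little about a system that can invent another.

Earlier work approaches this issue from two sides. Predicate invention methods search for a good vocabulary (Konidaris et al., 2018; Silver et al., 2023), increasingly with foundation models (Liang et al., 2025; Athalye et al., 2026). SkillWrapper (Yang et al., 2025) starts with no predicates and learns one operator for each distinct abstract change that a skill is seen to cause. Its analysis allows $3^d$ operators per skill for $d$ grounded predicates, and its sample bound inherits this factor. On the other side, lower bounds for planning models either fix the vocabulary (Mordoch et al., 2024) or require states to be translated one literal at a time (Nebel, 2000). Two questions remain: *can* some vocabulary always make a simple domain's model small, and if not, *what* property of the domain prevents it?

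We show that expansion of the state graph prevents it. An operator that changes a predicate fixes that predicate's value, so it carries information about the state. When skills mix the states quickly, this information is a constant fraction of everything the vocabulary records. There must then be exponentially many operators.

We contribute: *1)* an entropy inequality for Boolean encodings of a random walk, with the best possible constant; *2)* operator lower bounds that hold for every vocabulary of state classifiers, provided the operators specify their changes exactly or the moves of the walk can be undone; and *3)* an explicit domain on which the first of these bounds is tight to within half a bit, with consequences for sample complexity and for compiling away conditional effects.

## 2 Formal Framework

We use the deterministic setting of Yang et al. (2025). Logarithms are base 2, $H$ is Shannon entropy, $I$ is mutual information, and $h$ is the binary entropy function.

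**Skills and vocabularies** A skill succeeds from the states in its *pre-success set* and then ends in its *success set*. A *vocabulary* is a finite list of grounded predicates, each a Boolean function of the current state. We identify it with its abstraction function $\alpha:\mathcal S\to\{0,1\}^d$. Neither $d$ nor the complexity of the classifiers is restricted.

**Operators** An *operator* belongs to a skill. It has a conjunction of literals as its precondition, and disjoint sets of add and delete effects. All operators in this paper are ground. A *model* $\mathcal M$ is a vocabulary with a set of operators.

An operator is *exact* if its precondition requires every add effect to be false and every delete effect to be true. SkillWrapper clusters transitions by their abstract change and keeps as preconditions the literals common to a cluster's initial states, including negative ones (Yang et al., 2025, Appendices D and F). Its operators are therefore exact.

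**Model properties** As in Yang et al., a model is *correct* if its predicted pre-success and success sets are the true ones. We call it *complete* if, whenever $t$ is reachable from $s$, some abstract plan executes successfully from $s$ to $t$ and predicts each abstract state on the way. This asks for only one good plan per problem. Our lower bounds do not assume soundness, so other plans may be wrong.

**Moves and gaps** Fix a finite set of states $\mathcal S_0$. A *move* is a skill sequence that succeeds from every state of $\mathcal S_0$ and permutes $\mathcal S_0$. Moves $\mu_1,\dots,\mu_m$ are *undoable* if there is a permutation $j\mapsto j^*$ with $\mu_{j^*}=\mu_j^{-1}$. They define a random step: draw $s\in\mathcal S_0$ and $J\in[m]$ uniformly and independently, and put $s'=\mu_J(s)$.

A pair $(s,s')$ of identically distributed states *has gap at least* $\gamma\ge0$ if
$$\mathbb E\,(f(s)-f(s'))^2\ \ge\ 2\gamma\operatorname{Var}f(s)\qquad\text{for every real function } f. \tag{1}$$
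For a reversible walk with second largest eigenvalue $\lambda_2$, the largest such $\gamma$ is $1-\lambda_2$.

**Problem statement** A model *tracks* move $j$ at $s$ if one operator can be chosen for each skill of the move so that the resulting plan leads from $\alpha(s)$ to $\alpha(\mu_j(s))$. Let $K_j$ be the product of the numbers of operators of those skills, replaced by 1 if it is zero. Define
$$L(\mathcal M)=\frac1m\sum_{j=1}^m\log K_j,\qquad \eta(\mathcal M)=\Pr[\mathcal M\text{ does not track move } J\text{ at } s].$$
Thus $2^{L}$ is the geometric mean number of operator sequences per move. We ask how small $L$ can be, over all vocabularies that distinguish the states, when $\eta$ is small.

## 3 Method

The argument has three steps: *1)* bound the information in an abstract change from below, *2)* bound it from above by counting operators, and *3)* build a simple domain with gap close to 1. Full proofs are in Appendices A and B.

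### 3.1 Information in an Abstract Change

The vector $\Delta=\alpha(s')-\alpha(s)\in\{-1,0,1\}^d$ lists the predicates added and deleted by a step. It is the quantity on which SkillWrapper clusters.

**Theorem 1 (Information in a change).** *Let $(s,s')$ be identically distributed on a finite set, with gap at least $\gamma$. For every $d$ and every map $\alpha$ into $\{0,1\}^d$,*
$$I\big(\alpha(s);\,\alpha(s')-\alpha(s)\big)\ \ge\ \frac\gamma2\,H(\alpha(s)).$$
*For every $\gamma\in(0,1]$ and integer $n\ge1$, equality holds in an example with $H(\alpha(s))=n$.*

*Proof Sketch.* Reveal the predicates in order. An observer who knows $\Delta$ sees the earlier predicates of both $s$ and $s'$, and so has two forecasts for the next one. If that predicate changes, $\Delta$ reveals it. Otherwise the observer combines the forecasts, and gains when they disagree. We map each state to a point of the plane so that the expected gain is at least a quarter of the mean squared distance between the points for $s$ and $s'$. The variance of this point is at least the conditional entropy of the predicate. Applying (1) and summing over predicates gives the result. ∎

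For example, label the $N$ vertices of a simple $r$-regular graph of gap $\gamma$ with distinct 0/1 vectors. Since $H(\Delta)=I(\alpha(s);\Delta)+\log r$, at least $rN^{\gamma/2}$ distinct differences occur along directed edges. The hypercube attains this bound. The signs in $\Delta$ are essential: modulo 2, a Cayley graph of $\mathbb F_2^n$ has only $r$ differences, however large its gap.

### 3.2 Counting Operators

**Theorem 2 (Operator bound for every vocabulary).** *Suppose the random step defined by $\mu_1,\dots,\mu_m$ has gap at least $\gamma$, and let $\mathcal M$ be any model.*

*(a) If its operators are exact, then*
$$L\ \ge\ \tfrac\gamma2H(\alpha(s))-\eta\log|\mathcal S_0|-\mathbf 1[\eta>0].$$

*(b) If the moves are undoable, then for arbitrary operators*
$$2L\ \ge\ \tfrac\gamma2H(\alpha(s))-2\eta\log|\mathcal S_0|-\mathbf 1[\eta>0].$$

*Proof Sketch.* A sequence of exact operators determines $\Delta$. Arbitrary operators may overwrite a predicate without changing it, but a plan for a move and a plan for its inverse together determine $\Delta$. Naming these plans costs $L$ or $2L$ bits. On untracked steps we name the state. ∎

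### 3.3 The Switchboard Domain

The domain $B_n$, for $n\ge2$, has $n$ lamps and $m$ buttons. Button $j$ is wired to the lamps in the support of a vector $v_j\in\mathbb F_2^n$. A state consists of a lamp pattern $x\in\mathbb F_2^n$ and a hand position. The hand is free, on a button, or on a lit lamp.

| Skill | Succeeds from | Outcome |
|---|---|---|
| $\mathtt{Press}_j$ | $(x,\text{free})$ | $(x+v_j,\text{button } j)$ |
| $\mathtt{Release}_j$ | $(x,\text{button } j)$ | $(x,\text{free})$ |
| $\mathtt{Touch}_i$ | $(x,\text{free})$ with $x_i=1$ | $(x,\text{lamp } i)$ |
| $\mathtt{Retract}_i$ | $(x,\text{lamp } i)$ | $(x,\text{free})$ |

A failed execution changes nothing, and a skill's success set is the set of its outcomes. The scene has one object, the panel, which is the argument of every skill. Lifted and ground operators therefore coincide.

Let $\mathcal S_0$ be the set of free states, and let move $j$ be $\mathtt{Press}_j$ followed by $\mathtt{Release}_j$. Each move is its own inverse.

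For the wiring we use the small-bias set of Alon et al. (1992). Let $\mathbb F$ be the smallest field of characteristic 2 with at least $n^2$ elements. There is one button for each $(a,b)\in\mathbb F^2$, so $m<4n^4$, and
$$v_{(a,b)}=\big(\operatorname{Tr}(b),\operatorname{Tr}(ab),\dots,\operatorname{Tr}(a^{n-1}b)\big).$$
The *lamp vocabulary* has one predicate per lamp and a binary code for the hand position, for a total of $n+O(\log n)$ predicates.

**Proposition 1.** *The random step of $B_n$ has gap at least $1-1/n$. The lamp vocabulary supports a correct, sound and complete model with exact operators and $L\le n/2$.*

*Proof Sketch.* Every nontrivial parity of the lamps is flipped by almost half of the buttons. The model enumerates the patterns of the lamps wired to each button. ∎

### 3.4 Theoretical Analysis

We first show that, among models with exact operators, no vocabulary improves on the lamp vocabulary by more than half a bit in $L$. We then turn to approximate models and to longer plans.

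**Theorem 3 (Limits of predicate invention).** *Let $\mathcal M$ be a correct and complete model of $B_n$, over any vocabulary.*

*(a) If its operators are exact, then $L\ge(n-1)/2$, and it has at least $2m\cdot2^{(n-1)/4}$ operators.*

*(b) For arbitrary operators, $L\ge(n-1)/4$, and it has at least $2m\cdot2^{(n-1)/8}$ operators.*

*Proof Sketch.* Correctness for the $\mathtt{Touch}$ skills forces $H(\alpha(s))=n$. A state with the hand on a button has one way in and one way out, so completeness forces $\eta=0$. Now apply Theorem 2. ∎

Let $\varepsilon(\mathcal M)$ be the probability, for a uniform free state and a uniform lamp $i$, that $\mathcal M$ mispredicts whether $\mathtt{Touch}_i$ succeeds.

**Theorem 4 (Sample complexity).** *Every model of $B_n$ with at most $N$ operators, all exact, satisfies*
$$2\log\Big(1+\frac N{2m}\Big)\ \ge\ \frac{(n-1)(1-h(\varepsilon))}2-\eta n-1 .$$
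*In particular, any run of SkillWrapper that reaches $\varepsilon\le1/100$ and $\eta\le1/4$ uses at least $m(2^{n/10}-2)$ executions. This holds for every exploration strategy and every way of generating state classifiers.*

*Proof Sketch.* Fano's inequality gives $H(\alpha(s))\ge n(1-h(\varepsilon))$. Each learned operator needs a successful execution in its cluster. ∎

The domain itself is easy to learn in a richer language. With the lamp vocabulary and PDDL conditional effects whose conditions are single literals, it needs one operator per skill. Given the vocabulary, such models can be learned safely from polynomially many trajectories (Mordoch et al., 2024, Theorem 4.3). One might try to imitate conditional effects by spending several STRIPS steps on each press. The next result determines how many are needed.

**Corollary 1 (Longer plans).** *Let $\alpha$ be injective on the free states of $B_n$. Suppose a set of $k$ operators admits, for every free $s$ and every $j$, a plan of length at most $c$ from $\alpha(s)$ to $\alpha(\mu_j(s))$. The intermediate abstract states may be arbitrary. Then*
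$$c\log(k+1)\ge(n-1)/4.$$
*Conversely, $k\le cm2^{\lceil n/c\rceil}$ is attainable for every $1\le c\le n$. With polynomially many operators, length $\Omega(n/\log n)$ is thus necessary and $O(n/\log n)$ is sufficient.*

**Discussion** Since $n+O(\log n)$ predicates suffice for $B_n$, Theorem 4 shows that exponential dependence on the vocabulary size is unavoidable in any general guarantee that SkillWrapper predicts effects. Four restrictions should be kept in mind.

- The error $\eta$ concerns effects. The convergence theorem of Yang et al. measures only membership in pre-success and success sets, and we claim no lower bound for that criterion alone.
- Predicates are functions of the current state. Predicates that remember the history are not covered.
- We count ground operators. If lamps and buttons are made into objects, Theorem 3 implies that a model with polynomially many schemas has a schema with $\Omega(n/\log n)$ parameters.
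- For operators that are not exact, a factor of two remains between our lower and upper bounds on $L$.

## 4 Related Work

Gazen and Knoblock (1997) remove conditional effects by enumerating cases, as the model in Proposition 1 does. The closest earlier lower bound is due to Nebel (2000), who proves that conditional effects have no polynomial-size compilation with linear growth in plan length. His state translations must be modular, which excludes even the "lamps agree" predicates of Section 1. Corollary 1 allows every injective encoding and finds the optimal order of the length. The two frameworks are not nested, because Nebel lets a plan leave arbitrary values in auxiliary atoms. Kumar et al. (2023) observe that predicting every abstract change produces many over-specific operators, and Mordoch et al. (2024) prove sample lower bounds for safe learning of conditional effects. Both take the predicates as given.

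Bonet and Geffner (2020) and Ajith and Chamzas (2026) search directly for Boolean encodings of a state graph. In Petri net synthesis, minimizing the number of operators over all encodings corresponds to label splitting, whose computational complexity has been studied (Schlachter and Wimmel, 2020; Devillers and Tredup, 2022). We know of no earlier exponential bound on ground STRIPS operators for an explicit domain that holds over all encodings.

For independent states, Theorem 1 reduces to the known inequality $H(Y-X)\ge\frac32H(X)$ for i.i.d. Boolean vectors (see Ajjanagadde and Polyanskiy, 2015). This is the entropy form of a sumset bound of Woodall (1977) and Hajela and Seymour (1985). We borrow the coordinate-by-coordinate use of the chain rule from that setting. The new step is the planar embedding that replaces independence by a spectral gap.

Alon et al. (2012) show that some expanders have integer labellings with only logarithmically many edge sums. Alon et al. (2025) prove polynomial lower bounds on edge sums over all abelian groups, but for random regular graphs, which have no short description. Csóka et al. (2018) prove different inequalities linking entropy and expansion, for functions of independent random seeds.

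## 5 Conclusion

The spectral gap of a state graph limits what any vocabulary of state classifiers can achieve. On the switchboard, the obvious predicates are already essentially optimal for effect clustering, and they require exponentially many operators. A stronger predicate generator cannot remove this cost, whereas conditional effects inside operators do. General polynomial guarantees for predicting effects will therefore need either a richer model language or restrictions on the domain.

## Appendix A Proofs

Theorem 1 does not depend on the unit of entropy, so Sections A.1 and A.2 use natural logarithms.

### A.1 Two Scalar Inequalities

We use the classical bounds on the logarithmic mean (see Carlson, 1972). For distinct $a,b>0$,
$$\sqrt{ab}\ \le\ \frac{a-b}{\ln a-\ln b}\ \le\ \frac{a+b}2. \tag{2}$$
Write $\ell(q)=-\ln q$, and for $u,v\ge0$ define
$$W(u,v)=\frac{u+v+4\sqrt{uv}}6 .$$
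The first lemma says that combining two forecasts with $W$ gives weights of total mass at most 1.

**Lemma 1.** *For $q,r\in(0,1)$,*
$$e^{-W(\ell(q),\ell(r))}+e^{-W(\ell(1-q),\ell(1-r))}\le1.$$

*Proof.* Consider the curve $(a,b)=(\ell(q)^{1/3},\ell(1-q)^{1/3})$ for $q\in(0,1)$. The coordinate $a$ decreases in $q$. The curve is the graph of a decreasing function $b=g(a)$ on $(0,\infty)$, with
$$|g'(a)|=\frac q{1-q}\Big(\frac{\ell(q)}{\ell(1-q)}\Big)^{2/3}.$$
Differentiating gives
$$\frac{d}{dq}\ln|g'|=\frac1{q(1-q)}\left[1-\frac23\Big(\frac{1-q}{\ell(q)}+\frac q{\ell(1-q)}\Big)\right].$$
By (2), the two fractions in parentheses are at most $(1+q)/2$ and $(2-q)/2$. Their sum is at most $3/2$, so the derivative is nonnegative. Thus $|g'|$ is nonincreasing in $a$, and $g$ is convex.

The region above the curve is $\{(a,b):a,b>0,\ e^{-a^3}+e^{-b^3}\le1\}$. It is convex, so it contains the midpoint of the points with parameters $q$ and $r$. This proves the lemma with $W$ replaced by
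$$W_0(u,v)=\Big(\frac{u^{1/3}+v^{1/3}}2\Big)^3.$$
Finally $W\ge W_0$, because for $x,z\ge0$
$$24\big(W(x^6,z^6)-W_0(x^6,z^6)\big)=(x-z)^4(x^2+4xz+z^2)\ge0.\qquad∎$$

The second lemma will compare a variance with an entropy.

**Lemma 2.** *Let $q\in(0,1)$, $u=\ell(q)$ and $v=\ell(1-q)$. Then*
$$\tfrac43\,q(1-q)\,\big(u+v+\sqrt{uv}\big)\ \ge\ qu+(1-q)v .$$

*Proof.* By symmetry assume $q\le1/2$. Put $y=\sqrt{q/(1-q)}$ and $t=\sqrt{v/u}$, both in $(0,1]$. Then
$$v=\ln(1+y^2),\qquad u=\ln(1+y^{-2})=v+2\ln(1/y).$$
After division by $q(1-q)u$, the claim reads
$$(1+y^2)+t^2(1+y^{-2})\le\tfrac43(1+t+t^2),$$
which rearranges to
$$(t/y-y)^2\le(1-t)^2/3. \tag{3}$$

Since $\ln(1+z)/z$ is decreasing, $v/y^2\ge y^2u$, and so $t\ge y^2$. Hence (3) is equivalent to $t\le y(1+\sqrt3y)/(\sqrt3+y)$, that is, to
$$\frac1{t^2}-1\ \ge\ \frac{1-y^2}{y^2}\Big(1+\frac2{(1+\sqrt3y)^2}\Big). \tag{4}$$
By (2), $\ln(1/y)\ge2(1-y)/(1+y)$ and $\ln(1+y^2)\le y^2/\sqrt{1+y^2}$. Therefore
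$$\frac1{t^2}-1=\frac{2\ln(1/y)}{\ln(1+y^2)}\ \ge\ \frac{4(1-y)\sqrt{1+y^2}}{(1+y)\,y^2}.$$
To obtain (4), it now suffices to prove
$$4\sqrt{1+y^2}\ \ge\ (1+y)^2+2R^2,\qquad\text{where } R=\frac{1+y}{1+\sqrt3y}. \tag{5}$$

On $(0,1]$ we have $0<R=1-\frac{(\sqrt3-1)y}{1+\sqrt3y}\le1-\frac y4$. As $R^2\le R$, the right side of (5) is at most $3+1.5y+y^2$. Also $\sqrt{1+y^2}\ge1+0.4y^2$, so the left side is at least $4+1.6y^2$. The difference of these bounds is $0.6y^2-1.5y+1$, which is positive because its discriminant is $-0.15$. ∎

### A.2 Proof of Theorem 1

Write $X=\alpha(s)$, $Y=\alpha(s')$ and $\Delta=Y-X$. Fix a coordinate $i$ and put $H_i=H(X_i\mid X_{<i})$. We will show that
$$H(X_i\mid X_{<i},\Delta)\le(1-\gamma/2)H_i. \tag{6}$$
Summing over $i$ gives $H(X\mid\Delta)\le(1-\gamma/2)H(X)$, which is the stated inequality.

For a state $z$ of positive probability, define the forecast and the surprise
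$$\pi(b\mid z)=\Pr[X_i=b\mid X_{<i}=\alpha_{<i}(z)],\qquad U(z)=-\ln\pi(\alpha_i(z)\mid z).$$
The value $U(z)$ is finite. Put $u=U(s)$ and $v=U(s')$. Because $s$ and $s'$ have the same distribution, $\mathbb Eu=\mathbb Ev=H_i$.

**Step 1: combining the forecasts.** For $b\in\{0,1\}$ let
$$w_b=\exp\big(-W(\ell(\pi(b\mid s)),\,\ell(\pi(b\mid s')))\big),$$
with $w_b=0$ if either probability is zero. Then $w_0+w_1\le1$. This is Lemma 1 when all four probabilities are positive. Otherwise one weight is zero and the other is at most 1.

The weights depend only on $X_{<i}$ and $Y_{<i}=X_{<i}+\Delta_{<i}$, so they are determined by $(X_{<i},\Delta)$. If $\Delta_i\ne0$, then $\Delta_i$ determines $X_i$. If $\Delta_i=0$, then $X_i=Y_i$ and $-\ln w_{X_i}=W(u,v)$. Applying Gibbs' inequality conditionally on $(X_{<i},\Delta)$ gives
$$H(X_i\mid X_{<i},\Delta)\le\mathbb E\big[\mathbf 1[\Delta_i=0]\,W(u,v)\big]. \tag{7}$$

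**Step 2: the planar embedding.** Define
$$F(z)=\sqrt{U(z)}\,\Big(2\alpha_i(z)-1,\ \frac1{\sqrt3}\Big)\in\mathbb R^2 .$$
Direct expansion gives
$$\|F(s)-F(s')\|^2=\begin{cases}\frac43\,(u+v-2\sqrt{uv})&\text{if }\Delta_i=0,\\[2pt] \frac43\,(u+v+\sqrt{uv})&\text{if }\Delta_i\ne0.\end{cases} \tag{8}$$
It follows that
$$\mathbf 1[\Delta_i=0]\,W(u,v)\ \le\ \frac{u+v}2-\frac14\|F(s)-F(s')\|^2 .$$
Indeed, the two sides are equal when $\Delta_i=0$. When $\Delta_i\neq0$, the right side equals $(\sqrt u-\sqrt v)^2/6\ge0$.

Take expectations and apply (1) to both coordinates of $F$. With $\operatorname{Var}F=\mathbb E\|F(s)-\mathbb EF(s)\|^2$, inequality (7) yields
$$H(X_i\mid X_{<i},\Delta)\le H_i-\frac\gamma2\operatorname{Var}F. \tag{9}$$

**Step 3: the variance.** Condition on $X_{<i}$, and let $q$ be the conditional probability that $X_i=1$. If $0<q<1$, then $F(s)$ takes two values, with probabilities $q$ and $1-q$. Their squared distance is given by the second case of (8), with $\ell(q)$ and $\ell(1-q)$ in place of $u$ and $v$. The conditional variance is $q(1-q)$ times this squared distance. By Lemma 2, it is at least the conditional entropy of $X_i$. If $q\in\{0,1\}$, that entropy is zero.

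The law of total variance now gives $\operatorname{Var}F\ge H_i$. Substituting in (9) proves (6).

**Equality.** Let $s$ be uniform on $\{0,1\}^n$, and obtain $s'$ by flipping each bit independently with probability $\gamma/2$. The eigenvalues of this walk are $(1-\gamma)^k$ for $0\le k\le n$, so its gap is $\gamma$. Take $\alpha$ to be the identity. Given $\Delta$, the flipped bits are known and the others are uniform. Hence $I(X;\Delta)=\gamma n/2$ bits. ∎

### A.3 Proof of Theorem 2

In each part we construct a random variable $Z$ such that $(Z,J)$ determines $\Delta$. Since $s$ and $J$ are independent, Theorem 1 and data processing give
$$\frac\gamma2H(\alpha(s))\le I(\alpha(s);\Delta)\le I(s;Z,J)=I(s;Z\mid J)\le H(Z\mid J). \tag{10}$$
For every state and move that the model tracks, fix one plan that does so.

**(a)** Let $E$ be the event that move $J$ is tracked at $s$. The variable $Z$ records whether $E$ holds. On $E$ it also records the fixed plan, and otherwise it records $s$.

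An exact operator changes the abstract state by the same vector wherever it applies, so on $E$ the plan determines $\Delta$. Outside $E$, the pair $(s,J)$ determines $\Delta$. Given $J=j$ there are at most $K_j$ plans. Hence
$$H(Z\mid J)\le\mathbf 1[\eta>0]+L+\eta\log|\mathcal S_0|,$$
and (10) gives the claim.

**(b)** Let $E$ be the event that move $J$ is tracked at $s$ and move $J^*$ is tracked at $s'$. The pair $(s',J^*)$ is uniform on $\mathcal S_0\times[m]$, so $E$ fails with probability at most $2\eta$.

On $E$, let $\sigma$ be the fixed plan from $\alpha(s)$ to $\alpha(s')$, and let $\sigma'$ be the fixed plan back. Then $\Delta_i=1$ if and only if the last effect of $\sigma$ on predicate $i$ is an add and the last effect of $\sigma'$ on it is a delete. Indeed, these effects force $\alpha_i(s')=1$ and $\alpha_i(s)=0$. Conversely, if the values are 0 at $s$ and 1 at $s'$, each plan must write the value at its destination. The case $\Delta_i=-1$ is symmetric. So $(\sigma,\sigma')$ determines $\Delta$.

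Let $Z$ record whether $E$ holds, together with $(\sigma,\sigma')$ on $E$ and $s$ otherwise. Given $J=j$ there are at most $K_jK_{j^*}$ pairs of plans. Hence
$$H(Z\mid J)\le\mathbf 1[\eta>0]+2L+2\eta\log|\mathcal S_0|,$$
and (10) gives the claim. ∎

### A.4 Proof of Proposition 1

For nonzero $\xi\in\mathbb F_2^n$, the polynomial $p_\xi(a)=\sum_i\xi_ia^{i-1}$ has at most $n-1$ roots in $\mathbb F$. We have $\langle\xi,v_{(a,b)}\rangle=\operatorname{Tr}(p_\xi(a)b)$. For uniform $b$, this bit is uniform when $p_\xi(a)\ne0$ and is zero otherwise. Since $|\mathbb F|\ge n^2$,
$$\tfrac12(1-1/n)\ \le\ \Pr[\langle\xi,v_J\rangle=1]\ \le\ \tfrac12. \tag{11}$$
The characters $x\mapsto(-1)^{\langle\xi,x\rangle}$ form an orthonormal eigenbasis of the walk, with eigenvalues $1-2\Pr[\langle\xi,v_J\rangle=1]$. For $\xi\neq0$ these are at most $1/n$, which gives the gap.

Over the lamp vocabulary, give $\mathtt{Press}_j$ one operator for each pattern of the lamps wired to button $j$. It requires that pattern and a free hand. It flips those lamps and the hand bits that must change. Every other skill gets one operator, which requires the appropriate hand position and flips the hand bits that must change. For $\mathtt{Touch}_i$ and $\mathtt{Retract}_i$, it also requires lamp $i$ to be lit.

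These operators are exact. Exactly one applies when a skill succeeds, none applies when it fails, and the predicted outcomes are precisely the true ones. The model is therefore correct, sound and complete. It has $K_j=2^{|v_j|}$, where $|v_j|$ is the Hamming weight. Applying (11) to the unit vectors gives $L=\mathbb E|v_J|\le n/2$. ∎

### A.5 Proof of Theorem 3

Whether some operator of $\mathtt{Touch}_i$ applies depends only on the abstract state. By correctness, $\alpha(x,\text{free})$ therefore determines every $x_i$. Thus $H(\alpha(s))=n$.

Fix $x$ and $j$, and let $z=(x+v_j,\text{button } j)$. The only successful transition into $z$ is $\mathtt{Press}_j$ from $(x,\text{free})$. The only one out of $z$ is $\mathtt{Release}_j$. Completeness supplies a correctly predicted plan from $(x,\text{free})$ to $z$, whose last operator must predict the first of these transitions. It also supplies one from $z$ to $(x+v_j,\text{free})$, whose first operator must predict the second. These two operators track move $j$ at $(x,\text{free})$. Hence $\eta=0$.

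Theorem 2 with $\gamma=1-1/n$ now gives $L\ge(n-1)/2$ in case (a) and $L\ge(n-1)/4$ in case (b).

Let $k_j$ and $k_j'$ be the numbers of operators of $\mathtt{Press}_j$ and $\mathtt{Release}_j$. Both are positive, so $K_j=k_jk_j'$. Applying the AM–GM inequality twice gives
$$\sum_j(k_j+k_j')\ \ge\ 2\sum_j\sqrt{K_j}\ \ge\ 2m\,2^{L/2},$$
and the operator counts follow. ∎

## Appendix B Sample Complexity and Plan Length

### B.1 Proof of Theorem 4

Let $s=(x,\text{free})$ be uniform, and let $\varepsilon_i$ be the error probability for $\mathtt{Touch}_i$. The model's prediction for this skill is a guess of $x_i$ computed from $\alpha(s)$. Fano's inequality gives $H(x_i\mid\alpha(s))\le h(\varepsilon_i)$. By subadditivity of entropy and concavity of $h$,
$$H(\alpha(s))=n-H(x\mid\alpha(s))\ \ge\ n(1-h(\varepsilon)).$$

With $k_j,k_j'$ as in A.5, we have $K_j\le(1+(k_j+k_j')/2)^2$, even if a count is zero. Concavity of the logarithm gives $L\le2\log(1+N/(2m))$. Substituting both bounds in Theorem 2(a), with $\gamma=1-1/n$, proves the displayed inequality.

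Suppose $\varepsilon\le1/100$ and $\eta\le1/4$. Since $h(1/100)<0.09$, the right side of that inequality is at least
$$0.455(n-1)-0.25n-1\ \ge\ n/5-2.$$
Hence $N\ge m(2^{n/10}-2)$.

The operators of SkillWrapper are exact and come from disjoint, nonempty clusters of successful executions. After $N$ executions it therefore has at most $N$ operators. The bound holds for each resulting model, so it does not matter how the data and predicates were chosen. ∎

### B.2 Proof of Corollary 1

The proof of Theorem 2(b) uses $K_j$ only as a bound on the number of plans that may track move $j$. It makes no use of intermediate abstract states. Here there are at most $(k+1)^c$ plans, every move is tracked, and $H(\alpha(s))=n$. Inequality (10) gives
$$2c\log(k+1)\ge(n-1)/2.$$

For the converse, split the lamps into $c$ blocks of size at most $\lceil n/c\rceil$. Use the lamp predicates, an atom $\mathtt{idle}$, and atoms $\mathtt{stage}_{j,t}$ for $1\le t<c$. In the encoding of a free state, $\mathtt{idle}$ is true and the stage atoms are false. Interpret $\mathtt{stage}_{j,0}$ and $\mathtt{stage}_{j,c}$ as $\mathtt{idle}$.

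For each button $j$, block $t$ and pattern on that block, create one operator. It requires the pattern and $\mathtt{stage}_{j,t-1}$, flips the lamps of the block that are wired to $j$, and passes control to $\mathtt{stage}_{j,t}$. Move $j$ then takes $c$ steps, and there are at most $cm2^{\lceil n/c\rceil}$ operators. For $c=\lceil n/\log n\rceil$, this number is polynomial in $n$. ∎
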